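# MIXTURE IMPORTANCE SAMPLING WITH BOUNDED RELATIVE ERROR FOR CONVEX AND SEMICONVEX BOUNDARIES OVER ARBITRARY HORIZONS

Claude

*Autonomous unpublished manuscript*

Chan and Lai [*Ann. Appl. Probab.* **17** (2007) 440–473] showed that mixtures of exponentially twisted measures estimate boundary crossing probabilities with bounded relative error. They assumed a smooth boundary, a nondegenerate manifold of minimum rate points, and a horizon proportional to the threshold. We remove the manifold and nondegeneracy assumptions, replace smoothness by a one-sided second-order bound, and allow arbitrary horizons. For convex continuation regions with tilting parameters in a fixed compact set, one constant bounds the relative error of every rare exit. The second-order bound cannot be weakened to Hölder continuity of the gradient, even if all mixtures of i.i.d. laws are allowed. The results extend to Markov random walks.

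**1. Introduction.** Let $T$ be a stopping time for which $p=P\{T<\infty\}$ is small. Importance sampling generates paths under another measure $Q$ and uses the identity

$$p=E_Q(L\mathbf 1_{\{T<\infty\}}),\tag{1.1}$$

where $L$ is the likelihood ratio $dP/dQ$ at time $T$. The number of runs needed for a given relative accuracy stays bounded as $p\to0$ if

$$E_Q(L^2\mathbf 1_{\{T<\infty\}})=O(p^2).\tag{1.2}$$

This property is called *bounded relative error*. No sampler achieves a smaller order in (1.2).

Let $S_n=\xi_1+\cdots+\xi_n$ have i.i.d. increments in $\mathbf R^d$ with nonsingular covariance. Let $\psi(\theta)=\log Ee^{\theta\cdot\xi_1}$, and suppose that the interior $\Theta$ of $\{\psi<\infty\}$ contains $0$. Write $P_\theta$ for the twisted measure, $\mu_\theta=\nabla\psi(\theta)$ for its drift, $\theta_\mu$ for the inverse map, and $\phi(\mu)=\sup_{\theta\in\Theta}\{\theta\cdot\mu-\psi(\theta)\}$ for the rate function. Many error probabilities in sequential analysis have the form

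$$p_c=P\{ng(S_n/n)\ge c\ \text{ for some } n_0\le n\le n_1\}.\tag{1.3}$$

For a one-dimensional linear boundary, Siegmund [18] obtained (1.2) with a single $P_\theta$. Glasserman and Wang [8] showed that a single twist can fail as soon as there are two linear boundaries. Finite mixtures, as in Sadowsky and Bucklew [17] and Collamore [6], restore efficiency on the logarithmic scale.

Chan and Lai ([4], Theorem 1) proved (1.2) for (1.3) by using a continuous mixture. Their conditions (A1)–(A5) include the following requirements.

- The horizon satisfies $n_0\sim\delta c$ and $n_1\sim ac$, and $g/\phi$ has a finite supremum $r$ on $U_0=\{a^{-1}-\varepsilon_0<g<\delta^{-1}+\varepsilon_0\}$.
- The function $g$ is $C^2$. The supremum is attained on a $q$-dimensional manifold meeting $\{a^{-1}<g<\delta^{-1}\}$, and the Hessian of $\phi-g/r$ is nondegenerate in the normal directions.
- The rate $\phi$ exceeds $(\delta r)^{-1}$ by a fixed amount near the boundary of $\nabla\psi(\Theta)$, and also where $g$ lies above the range defining $U_0$.

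These conditions allow them to compare the likelihood ratio with the asymptotic formula for $p_c$ in [2].

Other work has gone in different directions. Dupuis and Wang [7] and Blanchet, Leder and Glynn [1] use state-dependent twisting for events at a fixed time. Song and Fellouris [19] reduce the number of components needed for logarithmic efficiency when there are finitely many convex targets. Li, Reimann, Schorlepp and Stadler [11] and Wang, Katsevich and Tong [20] treat static Gaussian events with a nondegenerate minimum rate point. For curved boundaries and long horizons, upper bounds on crossing probabilities come from the method of mixtures of Robbins and Siegmund [15] and related methods [9, 10, 13]. To prove (1.2), however, one also needs a lower bound that matches the mixture bound within a constant factor.

In Section 2 we prove such a lower bound, with no asymptotic formula, local limit theorem or nonlattice assumption. Theorem 1 applies it to arbitrary unions of half-spaces over an infinite horizon, with a constant that does not depend on the union. Theorem 2 applies it to (1.3), uniformly in $n_0$ and $n_1$, under a one-sided second-order condition on $g$. It gives (1.2) whenever the ends of the time window do not dominate. This covers the setting of Theorem 1 of [4], with a slightly modified density, and it also covers kinks, degenerate or fractal sets of minimum rate points, and horizons of any length. Theorem 3 shows that the second-order condition is sharp on the Hölder scale.

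Section 3 extends Theorems 1 and 2 to Markov random walks. There the moment conditions at $4\theta$ and $-2\theta$ used in [4] are replaced by a condition at $\theta$ itself. Section 4 discusses implementation and gives examples.

**2. Mixture importance sampling measures for Monte Carlo evaluation of boundary crossing probabilities.** In this section we first prove two general bounds and then apply them to convex and semiconvex boundaries. By subtracting the mean we may assume $E\xi_1=0$, so that $\psi\ge0$. Put

$$Y(\theta;n,s)=\theta\cdot s-n\psi(\theta),\qquad Y_n(\theta)=Y(\theta;n,S_n),\qquad I(\theta)=\phi(\mu_\theta).$$

For a nonempty Borel set $D\subset\mathbf N\times\mathbf R^d$, let $T=\inf\{n\ge1:(n,S_n)\in D\}$ and $p=P\{T<\infty\}$.

Fix compact convex sets $K,K_1$ with $0\in K\subset\operatorname{int}K_1$ and $K_1\subset\Theta$. Let the eigenvalues of $\nabla^2\psi$ on $K_1$ lie in $[\lambda_1,\lambda_2]$, where $\lambda_1>0$. Then on $K_1$,

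$$\lambda_1|\theta|^2/2\le I(\theta)\le\lambda_2|\theta|^2/2,\qquad \lambda_1|\theta-\eta|\le|\mu_\theta-\mu_\eta|\le\lambda_2|\theta-\eta|.$$

Fix $0<\kappa\le\lambda_1/(8\lambda_2)$ so small that $K_1$ contains all points within distance $2\kappa\max_K|\theta|$ of $K$.

The letter $C$ denotes positive constants that may change from line to line. They depend only on the law of the walk, on these choices, and on constants named in the hypotheses. They never depend otherwise on $D$, $c$, $n_0$ or $n_1$. We write $x\asymp y$ if $C^{-1}y\le x\le Cy$.

2.1. *Mixing densities and two-sided bounds.* For a Borel function $h:\mathbf R^d\setminus\{0\}\to[1,\infty]$, define

$$w_h(\eta)=h(\eta)^{d/2}|\eta|^{-d}e^{-h(\eta)},\qquad \gamma(h)=\int w_h(\eta)\,d\eta,\tag{2.1}$$

with $w_h=0$ where $h=\infty$. This form is modeled on the density (2.1) of [4]. If $h=\infty$ outside $K_1$ and $0<\gamma(h)<\infty$, the importance sampling measure and its likelihood ratio are

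$$Q=\frac1{\gamma(h)}\int P_\eta\,w_h(\eta)\,d\eta,\qquad L=\frac{\gamma(h)}{\int e^{Y_T(\eta)}w_h(\eta)\,d\eta}.\tag{2.2}$$

Bounds on $L$ always refer to this case and to the event $\{T<\infty\}$.

Since $y/x\le1+(y-x)^+$ for $x,y\ge1$, for each constant $C_0$ we have

$$y^{d/2}e^{-y}\le Cx^{d/2}e^{-x}e^{-(y-x)/2}\qquad\text{if } x,y\ge1\text{ and } x\le y+C_0.\tag{2.3}$$

The last factor in (2.3) is at most $e^{C_0/2}$ and will often be dropped.

Let $\sigma(d\eta)=|\eta|^{-d}d\eta$. We say that $h$ *covers* $D$, with constant $C_0$, if for every $(n,s)\in D$ there are $m\ge1$ and a Borel set $G\subset K_1\setminus\{0\}$ such that

$$\sigma(G)\ge C_0^{-1}m^{-d/2},\qquad h\le m+C_0\ \text{ and }\ Y(\cdot\,;n,s)\ge m-C_0\ \text{ on }G.\tag{2.4}$$

LEMMA 1. *If $h$ covers $D$ and $h=\infty$ outside $K_1$, then $L\le C\gamma(h)$ and $p\le C\gamma(h)$.*

PROOF. By (2.3) and (2.4), the denominator of $L$ is at least $C^{-1}m^{d/2}e^{-m}e^{m}\sigma(G)\ge C^{-1}$. The bound on $p$ follows from (1.1), and is trivial if $\gamma(h)=\infty$. □

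We turn to the lower bound. A *pair* is an element $(\theta,\ell)$ of $(K\setminus\{0\})\times[1,\infty)$. It has a time scale $t=\ell/I(\theta)$ and a radius $\rho=|\theta|/\sqrt\ell$, and these satisfy $t\asymp\rho^{-2}$. Its *window* is

$$V(\theta,\ell)=\{(n,s):\ n\ge t/\beta,\ \ |s-n\mu_\theta|\le\beta\sqrt t,\ \ \ell\le Y(\theta;n,s)\le\ell+\beta\},$$

where the constant $\beta\ge2$ is fixed by the next lemma. Since $Y(\theta;n,s)=nI(\theta)+\theta\cdot(s-n\mu_\theta)$, points of the window satisfy

$$|n/t-1|\le C/\sqrt\ell,\qquad |s|\le C\ell/|\theta|.\tag{2.5}$$

LEMMA 2. *Let $N=\inf\{n:Y_n(\theta)>\ell\}$ and $F=\{N<\infty,\ (N,S_N)\in V(\theta,\ell)\}$. There is a $\beta$ such that $P(F)\asymp e^{-\ell}$ for all pairs.*

PROOF. Under $P_\theta$, the increments of $Y_n(\theta)$ have mean $I(\theta)$ and second moment at most $CI(\theta)$. Lorden's inequality [12] states that, for a random walk with positive drift, the mean overshoot of any nonnegative level is at most the second moment of an increment divided by its mean. Hence $E_\theta(Y_N(\theta)-\ell)\le C$. Wald's identities then give

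$$E_\theta N\le Ct,\qquad E_\theta|S_N-N\mu_\theta|^2\le Ct.$$

If $N<t/\beta$, then $\theta\cdot(S_N-N\mu_\theta)\ge\ell/2$. By Kolmogorov's inequality, this has $P_\theta$-probability at most $4\lambda_2|\theta|^2t/(\beta\ell^2)\le C/\beta$. Markov's inequality applies to the other two constraints, so $P_\theta(F)\ge1/2$ for a large constant $\beta$. The conclusion follows from $P(F)=E_\theta(e^{-Y_N(\theta)}\mathbf 1_F)$. □

For a set $\mathcal H$ of pairs and $R>0$, define

$$h_{\mathcal H,R}(\eta)=\inf\{\ell:\ (\theta,\ell)\in\mathcal H,\ |\eta-\theta|<R|\theta|/\sqrt\ell\},\tag{2.6}$$

with $\inf\varnothing=\infty$. This function is upper semicontinuous and hence Borel.

The following proposition is the main step. Its proof combines a Vitali-type selection with the second moment inequality of Chung and Erdős [5].

PROPOSITION 1. *Let $R>0$. Suppose that $\ell\ge4R^2$ and $V(\theta,\ell)\subset D$ for every $(\theta,\ell)\in\mathcal H$. Then*

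$$p\ge C^{-1}\min\{1,\gamma(h_{\mathcal H,R})\},$$

*where $C$ may depend on $R$ but not on $\mathcal H$.*

PROOF. Attach to each pair the open ball with center $\theta$ and radius $R\rho\le|\theta|/2$. Successively for $m=1,2,\dots$, choose a maximal set of pairs of $\mathcal H$ with $m\le\ell<m+1$ whose balls are disjoint from each other and from those already chosen. This gives a countable family $(\theta_j,\ell_j)$.

The ball of any $(\theta,\ell)\in\mathcal H$ meets a chosen ball with $\ell_j<\ell+1$. For that $j$ we have $1/3\le|\theta|/|\theta_j|\le3$ and $\rho\le3\sqrt2\rho_j$. Every $\eta$ in the ball of $(\theta,\ell)$ therefore satisfies $|\eta-\theta_j|<10R\rho_j$ and $|\eta|\ge|\theta_j|/6$. By (2.3),

$$w_{h_{\mathcal H,R}}(\eta)\le C\sum_j\rho_j^{-d}e^{-\ell_j}\mathbf 1_{\{|\eta-\theta_j|<10R\rho_j\}},\qquad\text{so}\qquad\gamma(h_{\mathcal H,R})\le C\sum_je^{-\ell_j}.\tag{2.7}$$

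Since the chosen balls are disjoint, comparing volumes also gives

$$\#\{j:\ x\le|\theta_j|\le4x,\ \ell_j\le y\}\le Cy^{d/2}\qquad(x>0,\ y\ge1).\tag{2.8}$$

Now restrict to any finite subfamily. Let $\Sigma=\sum_je^{-\ell_j}$, and let $N_j,F_j$ be as in Lemma 2. We claim that

$$\sum_{j,k}q_{jk}\le C(\Sigma+\Sigma^2),\qquad\text{where } q_{jk}=P(F_j\cap F_k\cap\{N_j\le N_k\}).\tag{2.9}$$

The maximal inequality for the martingale $e^{Y_n(\theta_k)}$, applied from time $N_j$, yields

$$q_{jk}\le Ce^{-\ell_j-\ell_k}\sup_{(n,s)\in V(\theta_j,\ell_j)}e^{Y(\theta_k;n,s)}.$$

We bound the supremum in two ways. First, (2.5) and $\psi\ge0$ give

$$q_{jk}\le Ce^{-\ell_j-\ell_k}\exp(C\ell_j|\theta_k|/|\theta_j|).\tag{2.10}$$

Second, put $\Delta=|\theta_k-\theta_j|$. On $V(\theta_j,\ell_j)$, Taylor's theorem gives

$$Y(\theta_k;n,s)\le\ell_j+\beta+\beta\sqrt{t_j}\,\Delta-\lambda_1t_j\Delta^2/(2\beta),$$

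and hence

$$q_{jk}\le Ce^{-\ell_k}\exp\{-\Delta^2/(C\rho_j^2)\}.\tag{2.11}$$

We divide the indices $(j,k)$ into four classes.

(a) Suppose $|\theta_j|\ge\ell_j|\theta_k|$. By (2.10), these terms sum to at most $C\Sigma^2$.

(b) Suppose (a) fails and $|\theta_j|/|\theta_k|\notin[1/2,2]$. Fix $k$ and consider those $j$ with $m\le\ell_j<m+1$. If $|\theta_j|>2|\theta_k|$, then $\Delta^2/\rho_j^2\ge m/4$. Since $|\theta_j|<(m+1)|\theta_k|$, (2.8) allows at most $Cm^{d/2}\log(m+1)$ such $j$. If instead $2^{-i-1}\le|\theta_j|/|\theta_k|<2^{-i}$ with $i\ge1$, then $\Delta^2/\rho_j^2\ge4^{i-1}m$, and there are at most $Cm^{d/2}$ such $j$. By (2.11), the sum over $j$ is at most

$$Ce^{-\ell_k}\sum_{m\ge1}m^{d/2}\Big\{e^{-m/C}\log(m+1)+\sum_{i\ge1}e^{-4^im/C}\Big\}\le Ce^{-\ell_k}.$$

(c) Suppose $|\theta_j|/|\theta_k|\in[1/2,2]$ and $\ell_k\ge2\ell_j$. Then $q_{jk}\le Ce^{-\ell_j}e^{-\ell_k/2}$. For fixed $j$, (2.8) bounds the sum over $k$ by $Ce^{-\ell_j}$.

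(d) Suppose $|\theta_j|/|\theta_k|\in[1/2,2]$ and $\ell_k<2\ell_j$. Then $\rho_j\le2\sqrt2\rho_k$. If $q_{jk}>0$, then $t_j/\beta\le Ct_k$ by (2.5), so $\rho_j\asymp\rho_k$. For fixed $k$, disjointness leaves at most $Ci^d$ such $j$ with $\Delta\le i\rho_k$. By (2.11), the sum over $j$ is at most $Ce^{-\ell_k}$.

This proves (2.9). Since each $F_j$ is contained in $\{T<\infty\}$, the Cauchy–Schwarz inequality gives

$$p\ge\frac{(\sum_jP(F_j))^2}{\sum_{j,k}P(F_j\cap F_k)}\ge C^{-1}\min\{1,\Sigma\}.\tag{2.12}$$

Let the subfamily increase to the whole family and apply (2.7). □

2.2. *Convex continuation regions.* Let

$$H(\theta,\ell)=\{(n,s):Y(\theta;n,s)\ge\ell\}.$$

The complement of a closed convex region in time and space is a union of half-spaces $\{u\cdot s\ge x+yn\}$. Such a half-space equals $H(zu,zx)$ when $z>0$ solves the Cramér–Lundberg equation $\psi(zu)=zy$. The next theorem therefore applies to every convex continuation region for which these roots $zu$ exist and lie in $K$. The restriction $\ell\ge1$ costs nothing, because a half-space with $\ell<1$ makes $p\ge C^{-1}$ by Lemma 2.

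THEOREM 1. *Let $\mathcal H$ be any nonempty set of pairs for which $D=\bigcup_{\mathcal H}H(\theta,\ell)$ is Borel, and let $h=h_{\mathcal H,2\kappa}$. There is a constant $C$, not depending on $\mathcal H$, such that*

$$C^{-1}\min\{1,\gamma(h)\}\le p\le C\gamma(h),\qquad L\le C\gamma(h).\tag{2.13}$$

*In particular, if $p<C^{-1}$, then $L\le C^2p$ and $E_Q(L^2\mathbf 1_{\{T<\infty\}})\le C^2p^2$. Moreover, $E_\eta T\le Ch(\eta)/|\eta|^2$ whenever $h(\eta)<\infty$, so $T$ is finite $Q$-almost surely.*

PROOF. The lower bound follows from Proposition 1, since $V(\theta,\ell)\subset H(\theta,\ell)$ and $16\kappa^2\le1$.

For the upper bounds we show that $h$ covers $D$. The time $n$ is unbounded on a half-space, so the curvature term in $n\psi$ cannot be treated as a bounded error. We offset it by moving $\theta$ slightly toward the origin.

Let $(n,s)\in H(\theta,\ell)$ with $(\theta,\ell)\in\mathcal H$, and put $u=1-\kappa/\ell$. Strong convexity gives

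$$\psi(u\theta)\le u\psi(\theta)-\lambda_1u(1-u)|\theta|^2/2=u\psi(\theta)-\lambda_1u\kappa\rho^2/2.$$

Consider the half ball

$$G=\{\eta:\ |\eta-u\theta|<\kappa\rho,\ \ (\eta-u\theta)\cdot(s-n\mu_{u\theta})\ge0\}.$$

For $\eta\in G$, Taylor's theorem at $u\theta$ yields

$$Y(\eta;n,s)\ge uY(\theta;n,s)+n\kappa\rho^2(\lambda_1u-\lambda_2\kappa)/2\ge\ell-\kappa.\tag{2.14}$$

Also $|\eta-\theta|<2\kappa\rho$ on $G$, so $h\le\ell$ there, and $\sigma(G)\asymp\ell^{-d/2}$. Thus (2.4) holds with $m=\ell$, and Lemma 1 applies.

Finally, suppose $|\eta-\theta|<2\kappa\rho$. Under $P_\eta$, the increments of $Y_n(\theta)$ have mean

$$I(\theta)+\theta\cdot(\mu_\eta-\mu_\theta)\ge\lambda_1|\theta|^2/4$$

and second moment at most $C|\theta|^2$. Lorden's inequality and Wald's identity give $E_\eta T\le C\ell/|\eta|^2$. Take the infimum over such pairs in $\mathcal H$. □

Theorem 1 also gives a converse to the method of mixtures. Suppose such a rejection region $D$ has small level $p$. Then it is contained in the set where a mixture of the martingales $e^{Y_n(\eta)}$, with total mass one, is at least $1/(C^2p)$.

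2.3. *Semiconvex boundaries.* We now consider (1.3) for a Borel function $g$, so that

$$D=\{(n,s):\ n_0\le n\le n_1,\ ng(s/n)\ge c\}.$$

Fix $0<b<b_1$ such that $\Gamma=\{\phi\le b_1\}$ is a compact subset of $\nabla\psi(\Theta)$, and let $K$ be the convex hull of $\{\theta_\mu:\mu\in\Gamma\}$. We allow any horizon with $1/b\le n_0\le n_1\le\infty$.

Write $t(\mu)=c/g(\mu)$. Any inequality involving $t(\mu)$ is understood to include the requirement $g(\mu)>0$. Our only regularity condition, with a constant $A$, is the following.

(C) Whenever $\phi(\mu)\le b$ and $t(\mu)\le n_1$, we have $g(\mu)\le A\phi(\mu)$, and there is a vector $v$ such that

$$g(\mu')\ge g(\mu)+v\cdot(\mu'-\mu)-A\,\frac{g(\mu)}{\phi(\mu)}\,|\mu'-\mu|^2\qquad\text{for all }\mu'\in\Gamma.$$

Call $g$ *semiconvex* if adding some multiple of $|\mu|^2$ makes it convex on a neighborhood of $\Gamma$. Every $C^2$ function is semiconvex, and so is every supremum of functions with uniformly bounded $C^2$ norms. A semiconvex $g$ satisfies (C) if $g/\phi$ is bounded away from $0$ and $\infty$ on the set in question. A convex $g\le A\phi$ satisfies (C) for every horizon.

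Fix $0<\varepsilon<1$. For $\mu\in\Gamma\setminus\{0\}$ with $t(\mu)\le(1+\varepsilon)n_1$, put

$$h_1(\theta_\mu)=\max\{1,\ (1-\varepsilon)n_0\phi(\mu),\ t(\mu)\phi(\mu)\},$$

and let $h_1=\infty$ elsewhere. To account for large values of $S_n/n$, let $h_2=h_{\mathcal H_b,2\kappa}$, where $\mathcal H_b=\{(\theta_\mu,n_0b):\phi(\mu)=b\}$. We sample with $h=\min(h_1,h_2)$, for which

$$\gamma(h)\le\gamma(h_1)+C(n_0b)^{d/2}e^{-n_0b}.\tag{2.15}$$

Finally, let

$$J=\int_Ut(\mu)^{d/2}e^{-t(\mu)\phi(\mu)}\,d\mu,\qquad U=\{\mu:\ \phi(\mu)\le b,\ (1+\varepsilon)n_0\le t(\mu)\le(1-\varepsilon)n_1\}.$$

THEOREM 2. *There are constants $c_0$ and $C$, depending only on the law of $\xi_1$ and on $b,b_1,A,\varepsilon$, such that* (C) *and $c\ge c_0$ imply*

$$C^{-1}\min\{1,J\}\le p_c\le C\gamma(h),\qquad L\le C\gamma(h).\tag{2.16}$$

*Consequently $L=O(p_c)$, and* (1.2) *holds, along any family of such problems for which $p_c\to0$ and*

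$$\gamma(h)=O(J).\tag{2.17}$$

On $U$, the integrands of $\gamma(h_1)$ and $J$ are comparable. Thus (2.17) says that the interior of the time window carries a fixed share of the mixing mass. Some condition of this kind is needed. When $n_0=n_1=n$, Theorem 2 of [4] shows, under its regularity conditions, that mixtures of twisted measures lose a factor $\sqrt n$.

PROOF OF THEOREM 2. All $o(1)$ terms below are uniform as $c\to\infty$. Let $\mu$ be as in (C), and put $t=t(\mu)$ and $m=t\phi(\mu)\ge c/A$.

Multiply the inequality in (C) by $m/c=\phi(\mu)/g(\mu)$ and compare it with

$$\phi(\mu')\le\phi(\mu)+\theta_\mu\cdot(\mu'-\mu)+|\mu'-\mu|^2/(2\lambda_1).$$

Let $\mathbf e$ be the unit vector in the direction of $(m/c)v-\theta_\mu$, chosen arbitrarily if this vector is zero. With $A_1=A+1/(2\lambda_1)$, we obtain

$$(m/c)\,g(\mu')\ge\phi(\mu')-A_1|\mu'-\mu|^2\qquad\text{if }\mu'\in\Gamma,\ \ \mathbf e\cdot(\mu'-\mu)\ge0.\tag{2.18}$$

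Note that $t^{-1/2}=(\phi(\mu)/m)^{1/2}\le C|\mu|/\sqrt c$. Hence, for large $c$, any $\mu'$ within $O(t^{-1/2})$ of $\mu$ lies in $\Gamma$ and satisfies $\phi(\mu')=(1+o(1))\phi(\mu)$.

We first show that $h$ covers $D$. Let $(n,s)\in D$ and $\mu=s/n$, and suppose that $\phi(\mu)\le b$. Then $t\le n\le n_1$, so (2.18) applies. Put $\bar t=\max(n_0,t)\le n$ and $\bar m=\bar t\phi(\mu)$. As in the proof of Theorem 1 of [4], we use a half ball, namely

$$|\mu'-\mu|\le\bar t^{-1/2},\qquad \mathbf e\cdot(\mu'-\mu)\ge0.$$

On this half ball, (2.18) gives

$$mt\,g(\mu')/c\ge t\phi(\mu')-A_1=(1+o(1))m.$$

It follows that $t(\mu')\le(1+\varepsilon)t$ and $t(\mu')\phi(\mu')\le m+2A_1$. Also $(1-\varepsilon)n_0\phi(\mu')\le\bar m$. Therefore $h(\theta_{\mu'})\le\bar m+2A_1$. Moreover, for large $c$,

$$Y(\theta_{\mu'};n,s)\ge n\{\phi(\mu)-|\mu'-\mu|^2/(2\lambda_1)\}\ge\bar m-1/(2\lambda_1).$$

The image $G$ of the half ball under $\mu'\mapsto\theta_{\mu'}$ has $\sigma(G)\asymp\bar t^{-d/2}|\mu|^{-d}\asymp\bar m^{-d/2}$. Thus (2.4) holds with $\bar m$.

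If instead $\phi(\mu)>b$, let $\mu^*$ be the point between $0$ and $\mu$ at which $\phi=b$. Since $\theta_{\mu^*}\cdot(\mu-\mu^*)\ge0$, we have $(n,s)\in H(\theta_{\mu^*},n_0b)$. By the proof of Theorem 1, $h_2$ covers this half-space, and hence so does $h$. Lemma 1 now gives both upper bounds.

For the lower bound, let $\mu\in U$ and define

$$\tilde\mu=\mu+2\beta t^{-1/2}\mathbf e,\qquad\tilde\ell=m+32A_1\beta^2.$$

The pair $(\theta_{\tilde\mu},\tilde\ell)$ has time scale $(1+o(1))t$. By (2.5), a point $(n,s)$ of its window has $n=(1+o(1))t$. For large $c$ it therefore satisfies

$$n_0\le n\le n_1,\qquad n\le2t,\qquad |s/n-\tilde\mu|\le2\beta t^{-1/2}.$$

In particular $\mathbf e\cdot(s/n-\mu)\ge0$ and $n|s/n-\mu|^2\le32\beta^2$. By (2.18),

$$(m/c)\,ng(s/n)\ge n\phi(s/n)-32A_1\beta^2\ge Y(\theta_{\tilde\mu};n,s)-32A_1\beta^2\ge m.$$

So the window lies in $D$.

Let $\mathcal H$ consist of these pairs as $\mu$ ranges over $U$. For a suitable constant $R$ we have $|\theta_\mu-\theta_{\tilde\mu}|<R|\theta_{\tilde\mu}|/\tilde\ell^{1/2}$, so that $h_{\mathcal H,R}(\theta_\mu)\le m+C$. By (2.3) and a change of variables, $\gamma(h_{\mathcal H,R})\ge J/C$. Since $\tilde\ell\ge4R^2$ for large $c$, Proposition 1 completes the proof. □

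COROLLARY 1. *Let $g$ be fixed, and let $n_0\sim\delta c$ and $n_1\sim ac$ with $0<\delta<a<\infty$. For sufficiently small $\varepsilon$, we have $L=O(p_c)$ as $c\to\infty$ in each of the following cases.*

(i) *Conditions* (A1)–(A5) *of* [4] *hold, and $b<b_1$ are slightly larger than $(\delta r)^{-1}$.*

(ii) *The function $g$ is semiconvex and $g(0)<a^{-1}$. The minimum $\Phi$ of $\max(\delta,1/g)\,\phi$ over $\{\mu\in\Gamma:g(\mu)\ge a^{-1}\}$ is less than $\delta b$, and is attained only where $a^{-1}<g<\delta^{-1}$.*

PROOF. In both cases, for small $\varepsilon$ and large $c$, the functions $g$ and $\phi$ are bounded away from $0$ and $\infty$ on the set where $h_1(\theta_\mu)$ is finite. Hence (C) holds, and

$$\gamma(h_1)\le Cc^{d/2}\int_\Gamma e^{-h_1(\theta_\mu)}\,d\mu.$$

By (2.15) and (2.16), $p_c\to0$. It remains to check (2.17).

In case (i), formula (2.7) of [4] states that

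$$\int_{U_0}e^{-c\phi/g}\,d\mu=O(c^{-(d-q)/2}e^{-c/r}).$$

By (A3), the remaining contributions to (2.15) are exponentially smaller. Thus $\gamma(h)=O(c^{q/2}e^{-c/r})$. On the other hand, take a small disc of the maximizing manifold inside $\{a^{-1}<g<\delta^{-1}\}$. Its $c^{-1/2}$-neighborhood lies in $U$, and on it $c\phi/g\le c/r+O(1)$. Hence $J$ is at least a constant multiple of $c^{q/2}e^{-c/r}$.

In case (ii), choose a compact neighborhood $Z$ of the minimizers inside $\{\phi<b,\ a^{-1}<g<\delta^{-1}\}$. For small $\varepsilon$ and large $c$ we have $Z\subset U$, so $Z$ contributes $O(J)$ to $\gamma(h_1)$. By compactness there is $\varepsilon'>0$ such that $h_1(\theta_\mu)\ge c(\Phi+\varepsilon')$ off $Z$ and $n_0b\ge c(\Phi+\varepsilon')$. Continuity gives $J\ge e^{-c(\Phi+o(1))}$, so the remaining contributions are $o(J)$. □

2.4. *Sharpness of the second-order condition.* Let $d=1$, let the increments be standard normal, and let $c$ be an integer. Take $n_0=c$, $n_1=3c$ and

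$$g(\mu)=\frac{\mu^2}{2(1+|\mu-1|^\alpha)}.\tag{2.19}$$

For $\alpha\ge2$, Corollary 1(ii) applies with any $b>1$. For $1<\alpha<2$, the derivative of $g$ is locally Hölder continuous with exponent $\alpha-1$, and semiconvexity is the only hypothesis that fails. The following theorem is proved in the Appendix.

THEOREM 3. *Let $1<\alpha<2$ in* (2.19). *For all large $c$, every mixture $Q$ of i.i.d. laws with $P\ll Q$ on the first $n_1$ increments satisfies*

$$E_Q(L^2\mathbf 1_{\{T<\infty\}})\ge C^{-1}c^{1/\alpha-1/2}p_c^2.$$

The components of $Q$ need not belong to an exponential family.

**3. Regeneration and extension of Theorems 1 and 2 to Markov random walks.** Let $(X_n,S_n)$ be a Markov additive process started at $(x_0,0)$. Assume the minorization condition

$$P(x,dy\times ds)\ge\nu(dy)\,\pi(x,ds),$$

where $\nu$ is a probability measure and $\pi$ is a subprobability kernel.

Following Ney and Nummelin [14], mark each transition that is drawn from the minorizing part. Let $\tau=\tau_1<\tau_2<\cdots$ be the marked times, assumed finite almost surely. Then $X_{\tau_k}$ has law $\nu$ and is independent of the earlier states and of $(\tau_k,S_1,\dots,S_{\tau_k})$. We make the following assumption.

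(M1) There are an open convex set $\Theta\ni0$ and a function $\psi$ on $\Theta$, with positive definite Hessian, such that $E_\nu e^{\theta\cdot S_\tau-\tau\psi(\theta)}=1$. For $\omega=x_0$ and $\omega=\nu$, the transform $E_\omega e^{\theta\cdot S_\tau-\zeta\tau}$ is finite in a neighborhood of each point $(\theta,\psi(\theta))$.

Center the walk so that $\nabla\psi(0)=0$, and define $Y$, $\phi$, $h$ and $w_h$ from $\psi$ as before. The eigenfunction is $r(x;\theta)=E_xe^{Y_\tau(\theta)}$. The twisted measure $P_\theta$ has density

$$M_n(\theta)=e^{Y_n(\theta)}\,r(X_n;\theta)/r(x_0;\theta)$$

on the marked path up to time $n$. Accordingly, $M_T(\eta)$ replaces $e^{Y_T(\eta)}$ in (2.2). Small values of the eigenfunction are controlled by the next condition.

(M2) There is a constant $A_2$ such that, for $\omega=x_0,\nu$ and all $\eta$ with $h(\eta)<\infty$,

$$E_\omega\sum_{0\le i<\tau}\frac{e^{Y_i(\eta)}}{r(X_i;\eta)}\,\mathbf 1_{\{r(X_i;\eta)<1/A_2\}}\le A_2|\eta|^2.$$

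THEOREM 4. *Assume* (M1), *and let $D$ and $h$ be as in Theorem 1 or Theorem 2. Then the lower bound on the crossing probability in* (2.13) *or* (2.16) *remains valid. If* (M2) *also holds and $\gamma(h)<\infty$, then*

$$E_Q(L^2\mathbf 1_{\{T<\infty\}})\le C\gamma(h)^2.$$

*Hence, with $A_2$ fixed,* (1.2) *holds as $p\to0$ in the setting of Theorem 1, and under* (2.17) *in the setting of Theorem 2.*

The proof is given in the Appendix. Condition (M2) holds trivially when the eigenfunctions are uniformly bounded away from zero. In the setting of Corollary 1, $|\eta|$ is bounded away from zero, so (M2) asks only that its left-hand side be bounded.

To compare with [4], note that Jensen's inequality gives $1/r(x;\eta)\le E_xe^{-Y_\tau(\eta)}$. The left-hand side of (M2) is therefore at most

$$E_\omega\sum_{i<\tau}e^{2Y_i(\eta)-Y_\tau(\eta)}\le E_\omega\sum_{i<\tau}e^{4Y_i(\eta)}+E_\omega(\tau e^{-2Y_\tau(\eta)}).$$

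The conditions of Theorem 5 of [4] at $\eta$ make both terms finite, so our requirement is weaker at each parameter value. For i.i.d. increments it is void, whereas theirs needs $\psi(4\eta)$ and $\psi(-2\eta)$ to be finite. We do require it uniformly on the support of the mixing density, so Theorem 4 does not formally contain their Theorem 5.

**4. Implementation and examples.** One run draws $\eta$ from $w_h/\gamma(h)$, simulates under $P_\eta$ until the crossing or the horizon, and returns $L\mathbf 1_{\{T<\infty\}}$. In the i.i.d. case, accepting the path with probability $L\mathbf 1_{\{T<\infty\}}/(C\gamma(h))$ gives an exact sample conditioned on crossing. The expected number of trials is bounded whenever $\gamma(h)=O(p)$.

In Theorem 1, the integral can be replaced by a sum. Take the pairs $(\theta_j,\ell_j)$ selected in Proposition 1. For a small constant $\varepsilon_1$ and a large constant $C_1$, put mass $e^{-\ell_j}$ at each point of $K_1\cap\varepsilon_1\rho_j\mathbf Z^d$ within $C_1\rho_j$ of $\theta_j$.

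Given $(\theta,\ell)\in\mathcal H$ and its associated index $j$, let $\ell'=\max(1,\ell_j-1)\le\ell$. The half ball in (2.14) for $(\theta,\ell')$ has radius of order $\rho_j$ and lies within $O(\rho_j)$ of $\theta_j$, so it contains one of these atoms. The weighted sum of the $e^{Y(\eta;n,s)}$ is therefore at least $e^{-2}$ on $D$. By (2.12), the total mass is $O(p)$ when $p$ is small, so again $L=O(p)$.

Our constants depend on the dimension, and we make no claim about the cost of constructing the mixture when $d$ is large. The following examples, with i.i.d. increments, go beyond (A1)–(A5).

EXAMPLE 1. Let $b>\delta^{-1}$, $n_0\sim\delta c$ and $n_1\sim ac$. Let $Z$ be any nonempty compact subset of $\{a^{-1}<\phi<\delta^{-1}\}$, and put

$$g(\mu)=\sup_{z\in Z}\frac{\phi(\mu)}{1+|\mu-z|^2}.$$

This function is semiconvex, and its set of minimum rate points is $Z$. Corollary 1(ii) gives $L=O(p_c)$, and

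$$p_c\asymp c^{d/2}e^{-c}\int e^{-c\operatorname{dist}(\mu,Z)^2}d\mu\asymp e^{-c}\mathcal N(Z,c^{-1/2}),$$

where $\mathcal N(Z,x)$ is the least number of balls of radius $x$ covering $Z$. For a copy of the middle-thirds Cantor set, $p_c\asymp c^{\log2/(2\log3)}e^{-c}$.

EXAMPLE 2. Take $g=\phi$, which corresponds to the generalized likelihood ratio test; mixtures for such tests are studied in [3]. Let $n_0\ge c/b$, $2n_0\le n_1<\infty$ and $\varepsilon=1/10$. Condition (C) holds with $A=1$.

Here $t(\mu)\phi(\mu)=c$ and $\phi(\mu)\asymp|\mu|^2$, so $J\asymp c^{d/2}e^{-c}\log(n_1/n_0)$. Each dyadic shell of $\phi$ between $c/(1.1n_1)$ and $2c/n_0$ contributes $O(c^{d/2}e^{-c})$ to $\gamma(h_1)$. The higher shells together contribute no more than this order, and neither does $h_2$. Thus (2.17) holds, and uniformly in $n_0$, $n_1$ and $c\ge c_0$,

$$p_c\asymp\min\{1,\ c^{d/2}e^{-c}\log(n_1/n_0)\}.$$

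The relative error is bounded for as long as the event is rare. This includes horizons that are doubly exponential in $c$.

EXAMPLE 3. Let $K=\{|\theta|\le\theta_0\}$, fix $k>1$, and let $c\ge1$. Consider the open-ended test of iterated logarithm type that stops when

$$Y_n(\theta)\ge\ell(\theta):=c+k\log\log(e\theta_0/|\theta|)\qquad\text{for some }\theta\in K\setminus\{0\}.$$

In Theorem 1, $h=\ell+O(1)$ on $K\setminus\{0\}$. Outside $K$ we have $h\ge c$, and $h=\infty$ for $|\eta|\ge2\theta_0$. Hence

$$\gamma(h)\asymp e^{-c}\int_1^\infty(c+k\log y)^{d/2}y^{-k}\,dy\asymp c^{d/2}e^{-c}.$$

Thus $p\asymp c^{d/2}e^{-c}$ and $L=O(p)$, with no truncation of the horizon.

## APPENDIX

PROOF OF THEOREM 3. As in the proof of Theorem 2 of [4], we find an event that carries a fixed share of $p_c$ but has small $Q$-probability.

Put $\pi_c=c^{1/2-1/\alpha}e^{-c}$ and $x=x(n,s)=s^2/(2n)-c$. For $c\le n\le3c$, the point $(n,s)$ lies in $D$ exactly when $x\ge c|s/n-1|^\alpha$. For integers $k\ge0$, let $D_k$ be the part of $D$ where $k\le x<k+1$.

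If $k+1\le c$, then on $D_k$,

$$|n-2(c+x)|=n|1-(s/n)^2|\le9c\{(k+1)/c\}^{1/\alpha}.$$

Hence $D_k$ involves at most $C(k+1)c^{1-1/\alpha}$ values of $n$. This bound is trivial if $k+1>c$. For each $n$, the section of $D_k$ lies in two intervals of length at most $2$, on which the density of $S_n$ is at most $c^{-1/2}e^{-c-k}$. Therefore

$$P\{(n,S_n)\in D_k\text{ for some }n\}\le C(k+1)e^{-k}\pi_c.\tag{A.1}$$

For a matching lower bound, consider the set

$$\{(n,s):\ |n-2c|\le c^{1-1/\alpha},\ \ c+1\le s-n/2\le c+2\}.$$

For large $c$, its points satisfy $c|s/n-1|^\alpha\le1\le s-n/2-c\le x$, so it lies in $D$. Since $1-1/\alpha<1/2$, the expected number of visits to this set under $P_1$ is at least $c^{1/2-1/\alpha}/C$. Given one visit, the expected number is bounded, because $Y_n(1)=S_n-n/2$ is a Gaussian walk with positive drift. So the set is visited with $P_1$-probability at least $c^{1/2-1/\alpha}/C$. Changing measure at the first visit gives $p_c\ge\pi_c/C$.

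By (A.1), there is now a constant $k_0$ for which the event

$$\mathcal E=\{T<\infty,\ x(T,S_T)<k_0\}$$

has $P(\mathcal E)\ge p_c/2$. On $\mathcal E$, for large $c$,

$$Y_T(1)=c+x(T,S_T)-T(S_T/T-1)^2/2\ge c-1.$$

Let $\mathcal E'$ be the event that at least $c/10$ of $\xi_1,\dots,\xi_c$ are $\le0$ and at least $c/10$ are $\ge1$. Under $P_1$, each of these two ranges has probability greater than $0.15$. Hoeffding's inequality and a change of measure give $P(\mathcal E\setminus\mathcal E')\le Ce^{-c-c/C}$. Thus $P(\mathcal E\cap\mathcal E')\ge p_c/3$ for large $c$.

Now let the increments be i.i.d. with an arbitrary law $G$. If $G$ gives mass less than $1/20$ to either range, then $P_G(\mathcal E')\le e^{-c/C}$.

Otherwise, every interval of length $1/2$ has $G$-mass at most $19/20$. The Kolmogorov–Rogozin inequality [16] states that

$$\sup_yP_G\{y\le S_n\le y+\tfrac12\}\le C\Big\{n\Big(1-\sup_yG[y,y+\tfrac12]\Big)\Big\}^{-1/2},$$

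with an absolute constant $C$. Summing over the $O(c^{1-1/\alpha})$ relevant values of $n$ gives $P_G(\mathcal E)\le Cc^{1/2-1/\alpha}$.

It follows that every mixture satisfies $Q(\mathcal E\cap\mathcal E')\le Cc^{1/2-1/\alpha}$. This event is determined by time $T$, since $T\ge c$. By the Cauchy–Schwarz inequality,

$$p_c^2/9\le E_Q(L^2\mathbf 1_{\{T<\infty\}})\,Q(\mathcal E\cap\mathcal E'),$$

which proves the theorem. □

PROOF OF THEOREM 4. By (M1), $r(x_0;\theta)\asymp1$ on $K_1$. Under $P_\theta$, the state at a marked time has law $\nu_\theta(dy)=r(y;\theta)\nu(dy)$, and $(\tau_k,S_{\tau_k})$ has independent increments. The first increment has law $e^{Y_\tau(\theta)}dP_{x_0}/r(x_0;\theta)$, and each later one has law $e^{Y_\tau(\theta)}dP_\nu$.

By (M1) and compactness, these increments have fourth moments bounded uniformly on $K_1$. Write $\tilde E_\theta$ for expectation under the law of a later cycle. Differentiating $E_\nu e^{Y_\tau(\theta)}=1$, and using $|Y_\tau(\theta)|\le C|\theta|(|S_\tau|+\tau)$, we get

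$$\tilde E_\theta(S_\tau-\tau\mu_\theta)=0,\qquad\tilde E_\theta Y_\tau(\theta)=I(\theta)\tilde E_\theta\tau\asymp|\theta|^2,\qquad\tilde E_\theta Y_\tau(\theta)^4\le C|\theta|^4.\tag{A.2}$$

For the lower bounds, redefine $N$ in Lemma 2 as the first marked time at which $Y_n(\theta)>\ell$. Conditioning on the first cycle, (A.2) and Lorden's inequality bound the mean overshoot by $C$. Wald's identities then bound both the mean number of cycles and $E_\theta|S_N-N\mu_\theta|^2$ by $Ct$. The first cycle is absorbed in these bounds because $t\ge1/C$.

The event $\{N<t/\beta\}$ is empty if $t/\beta<1$. Otherwise it involves at most $t/\beta$ cycles, and Doob's inequality gives

$$E_\theta\max_{k\le t/\beta}|S_{\tau_k}-\tau_k\mu_\theta|^2\le Ct/\beta.$$

As before, the event has probability at most $C/\beta$. Since $P(F)=r(x_0;\theta)E_\theta(e^{-Y_N(\theta)}\mathbf 1_F)$, Lemma 2 holds.

Under $P$, the sequence $e^{Y_{\tau_k}(\theta)}$, $k\ge1$, is a martingale for the filtration generated by $(\tau_k,S_{\tau_k})$. The proof of Proposition 1 therefore applies unchanged. The remaining steps in the lower bounds, and the proofs that $h$ covers $D$, use only $\psi$.

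For the second moment, take $G$ and $m$ from (2.4) at $(T,S_T)$. The Cauchy–Schwarz inequality gives

$$\int_GM_T\,d\sigma\int_GM_T^{-1}\,d\sigma\ge\sigma(G)^2\ge m^{-d}/C.$$

Together with (2.3), this yields

$$L\le C\gamma(h)\,m^{d/2}e^m\int_GM_T^{-1}\,d\sigma\le C\gamma(h)\int_G\frac{m^{d/2}e^{-m}e^{-2(Y_T(\eta)-m)}}{r(X_T;\eta)^2}\,M_T(\eta)\,\sigma(d\eta).$$

Let $\chi(y)=e^{-y/2}\mathbf 1_{\{y\ge-2C_0\}}$. On $G$, (2.3) and (2.4) bound the numerator by $Ch(\eta)^{d/2}e^{-h(\eta)}\chi(Y_T(\eta)-h(\eta))$. We may then extend the integral to all $\eta$, so that $G$ and $m$ no longer appear. Since $E_Q(L^2\mathbf 1_{\{T<\infty\}})=E(L\mathbf 1_{\{T<\infty\}})$, Fubini's theorem gives

$$E_Q(L^2\mathbf 1_{\{T<\infty\}})\le C\gamma(h)\int w_h(\eta)\,E_\eta\left[\frac{\chi(Y_T(\eta)-h(\eta))}{r(X_T;\eta)^2}\,\mathbf 1_{\{T<\infty\}}\right]d\eta.\tag{A.3}$$

It remains to bound the inner expectation by $C$. Put $f(x)=r(x;\eta)^{-2}\mathbf 1_{\{r(x;\eta)<1/A_2\}}$. That expectation is at most

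$$A_2^2e^{C_0}+\sum_{n\ge0}E_\eta\{f(X_n)\chi(Y_n(\eta)-h(\eta))\}.\tag{A.4}$$

By (M2) and a change of measure, the $P_\eta$-mean of $\sum_{i<\tau}f(X_i)$ is at most $C|\eta|^2$, whether the chain starts from $x_0$ or from $\nu_\eta$. In particular, the first cycle contributes at most $C$ to (A.4).

By (A.2) and Markov's inequality for fourth moments, the sum of $j$ later cycle increments of $Y(\eta)$ is at most $1$ with $P_\eta$-probability at most $\min\{1,C(j|\eta|^2)^{-2}\}$. Summing over $j$ and using the strong Markov property, we see that $Y_{\tau_k}(\eta)$ visits any unit interval at most $C|\eta|^{-2}$ times in expectation. Hence

$$\sup_y\sum_{k\ge1}E_\eta\,\chi(Y_{\tau_k}(\eta)+y)\le C|\eta|^{-2}.$$

The cycle starting at $\tau_k$ is independent of $Y_{\tau_k}(\eta)$, and its law does not depend on $k$. The later cycles therefore contribute at most $C|\eta|^{-2}\cdot C|\eta|^2\le C$ to (A.4). Substituting in (A.3) completes the proof. □
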